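\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\rz}{\mathsf{z}}
\newcommand{\rp}{\mathsf{p}}
\newcommand{\rA}{\mathsf{A}}
\newcommand{\rG}{\mathsf{G}}
\newcommand{\rJ}{\mathsf{J}}
\newcommand{\rU}{\mathsf{U}}
\newcommand{\rW}{\mathsf{W}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
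\newcommand{\bv}[1]{\|#1\|_{\mathsf{B}}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Err}{Err}

\title{Auto-Differentiation Is Second-Order Accurate, and No Better,\\ in ReLU Neural-ODE Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How accurate is auto-differentiation for a neural ODE with ReLU activations? The gradient of a single sample is in general only first-order accurate, whichever Runge--Kutta scheme is used. We show that averaging over the data restores exactly one more order. If the inputs have a bounded density of bounded variation, the averaged gradient, assembled from the discrete adjoint, is as accurate as the forward pass. For every explicit Runge--Kutta scheme of order at least two, the gradient error with step size $h$ and batch size $N$ is $\calO(h^2+h/\sqrt N)$. The vector field may be a ReLU network of any depth, and nothing is assumed about how trajectories meet its kinks. Second-order accuracy persists along gradient descent on finite horizons, and the same argument gives the large-depth limit of trained ReLU residual networks. The gradient rate is sharp. On a two-neuron example, a resonance between the kinks produces a bias of order $h^2$ for every such scheme, and no stable linear filter across layers removes it.
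\end{abstract}

\section{Introduction}

Can auto-differentiation be trusted when the activation is not differentiable? A neural ODE~\cite{Chen} is trained by differentiating a discretization of it, called an ODE-net. One hopes that the result is close to the gradient of the continuous model, and that a scheme of higher order reaches a given accuracy with fewer layers.

For smooth vector fields, the accuracy of Runge--Kutta adjoints is classical~\cite{Hager,Sandu}. Xu, Chen and Li~\cite{XCL} pointed out that when every stage carries its own weights, the gradient oscillates from layer to layer and does not converge. For Leapfrog and for two-stage explicit Runge--Kutta (ERK) schemes they gave a post-processing that recovers the continuous gradient to second order, and they proposed extending it to higher orders. Their analysis needs three continuous derivatives of the activation. The theorem of Marion, Wu, Sander and Biau~\cite{MWSB} that trained residual networks converge to neural ODEs needs two. Both exclude ReLU. In~\cite{EGR}, the smoothness needed to analyze a Runge--Kutta neural ODE comes from using the squared ReLU.

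The difficulty is real. Auto-differentiation samples a discontinuous Jacobian, so a single crossing of a kink causes an error of order $h$. Trajectories may also graze a kink, run along it, or cross several kinks in one step. We therefore ask:

\begin{itemize}
\item \emph{At what order does the gradient of a ReLU ODE-net converge?}
\item \emph{Does the trained network converge to the trained neural ODE?}
\item \emph{Can a better scheme, or a better post-processing, raise the order?}
\end{itemize}

We answer these questions for ERK schemes and for inputs with a density of bounded variation. The first-order error oscillates as a function of the \emph{input}, and the average over the data removes it. What remains is bounded by the error of the forward pass (Theorem~\ref{thm:transfer}). This gives second order for the correction of~\cite{XCL}, and for plain auto-differentiation when the weights are shared (Theorem~\ref{thm:second}). The order persists during training (Theorem~\ref{thm:training}). It cannot be raised: the error made at one kink shifts the arrival at the next, and the two oscillations combine into a bias of order $h^2$ (Theorem~\ref{thm:barrier}). In worst-case order, the two-stage schemes of~\cite{XCL} are thus already optimal for ReLU.

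The closest work on nonsmooth dynamics is of two kinds. Marx and Pauwels~\cite{MP}, building on~\cite{BP}, show that the continuous adjoint method yields a conservative gradient. That result is qualitative and concerns the exact flow. Griewank, Hasenfelder, Radons and Streubel~\cite{GHRS} study the forward error. They obtain second order for the trapezoidal rule along trajectories with finitely many crossings, and they construct a rule that integrates across kinks. For discontinuous vector fields, discrete gradients need not converge at all~\cite{SA}. On the side of training, large-depth limits are known for linear networks~\cite{SAP} and smooth activations~\cite{MWSB}. The works~\cite{Chizat,CCM} treat independently initialized layers, where the limit is a mean ODE. To our knowledge, the sharp order of the gradient for ReLU and its persistence under training have not been established before.

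Some of our tools have earlier counterparts. Integration by parts against a density is familiar from the weak error analysis of stochastic equations~\cite{BT}. Lemma~\ref{lem:curve} is a quantitative case of Hartman's theorem on differences of convex functions~\cite{Hartman}. Proposition~\ref{prop:global} uses the balancing of ReLU layers~\cite{DHL}, which was combined with regularity of the data in~\cite{Woj} for shallow networks.

Section~\ref{sec:prelim} sets up the models and describes the oscillation. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:barrier} proves the barrier. The supporting estimates are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{ReLU neural ODEs and ODE-nets}

The neural ODE is
\begin{equation}\label{eq:ode}
z'(t)=f(z(t),\theta(t)),\qquad z(0)=x\in\R^d,\qquad \theta:[0,1]\to\R^n .
\end{equation}
Let $\sigma(u)=\max(u,0)$. We take $f$ to be a \emph{ReLU block}. This is a finite feedforward network in which each preactivation and each output coordinate is an affine function of $z$ and of the activations of earlier neurons, with coefficients that depend smoothly on $\theta$.

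For a set $\pi$ of neurons, replace $\sigma$ by the identity on $\pi$ and by zero elsewhere. The resulting output $f_\pi$ and preactivations $g_{\pi,j}$ are affine in $z$ and smooth in $\theta$. The convex cells
\[
C_\pi(\theta)=\{z:\ g_{\pi,j}(z,\theta)>0\text{ for }j\in\pi,\quad g_{\pi,j}(z,\theta)\le0\text{ for }j\notin\pi\}
\]
partition $\R^d$, and $f=f_\pi$ on $C_\pi(\theta)$. With the convention $\sigma'(0)=0$, auto-differentiation returns the Jacobian of $f_\pi$ there. We denote this everywhere defined Jacobian by $\partial f=(\partial_zf,\partial_\theta f)$. Let $P_\pi(\theta)$ be the polyhedron obtained from $C_\pi(\theta)$ by making all inequalities weak.

\begin{definition}
A weight $\theta\in\R^n$ is \emph{regular} if, whenever $P_\pi(\theta)\ne\emptyset$, none of the functions $g_{\pi,j}(\cdot,\theta)$ is identically zero.
\end{definition}

Regularity involves neither the data nor the trajectories. For one hidden layer,
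\begin{equation}\label{eq:shallow}
f(z,\theta)=\sum_j v_j\,\sigma\big(w_j\cdot(z,1)\big),\qquad \theta=(v_j,w_j)_j,\quad v_j\in\R^d,\ w_j\in\R^{d+1},
\end{equation}
it means that every $w_j\neq0$. Some such condition is needed, since the loss may fail to be differentiable at $w_j=0$. For a block of any depth in which every neuron has its own bias, all weights outside a closed null set are regular.

Let $h=1/L$, $t_l=lh$ and $t_{l,i}=t_l+c_ih$. The ODE-net of a $\nu$-stage ERK scheme is given by $\rz_0=x$ and
\begin{equation}\label{eq:erk}
\xi_{l,i}=\rz_l+h\sum_{j<i}a_{ij}f(\xi_{l,j},\theta_{l,j}),\qquad
\rz_{l+1}=\rz_l+h\sum_{i=1}^\nu b_if(\xi_{l,i},\theta_{l,i}).
\end{equation}
We assume $\sum_ib_i=1$ and $c_i=\sum_ja_{ij}\in[0,1]$. The $b_i$ may have any sign. Set
\[
r=2\quad\text{if }\sum_ib_ic_i=\tfrac12,\qquad r=1\quad\text{otherwise}.
\]
Thus $r$ is the minimum of two and the classical order. Forward Euler gives the usual residual network.

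\subsection{Gradients of neural ODEs and ODE-nets}

Given a data distribution $(x,y)\sim\mu$, the loss is $\calE(\theta)=\E\,\ell(z(1),y)$. The following assumption is in force throughout.

\begin{assumption}\label{ass:main}
a) The Borel function $\theta$ takes values in a compact set $\calK$ of regular weights.
b) The loss has the form $\ell(z,y)=\ell_0(z)+y\cdot\ell_1(z)+\ell_2(y)$, with $\ell_0,\ell_1,\ell_2$ of class $C^2$.
c) The label $y$ is bounded, and $x$ has a bounded density $\rho$ supported in a ball $\Omega$. Both $\rho$ and $\rho\,\E[y|x]$ have bounded variation on $\R^d$.
\end{assumption}

Part b) covers the squared loss and the cross-entropy after a smooth output map. Part c) allows label noise and sharp class boundaries. It holds, for example, for a finite training set whose inputs are perturbed by uniform noise on a cube.

Unless stated otherwise, $\theta_{l,i}=\theta(t_{l,i})$ and $L\ge L_0$. The constants $C$ and $L_0$ depend only on $f,\ell,\mu,\calK$ and the scheme. Since $f$ is globally Lipschitz in $z$, we can fix a closed ball $B$, centered at the origin, that contains all states and stages for $x\in\overline\Omega$ and for weights within distance one of $\calK$.

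Along a trajectory of~\eqref{eq:ode}, define
\[
(A(t),G(t))=\partial f(z(t),\theta(t)),\qquad J'=AJ,\quad J(0)=I,\qquad U(t)=J(1)J(t)^{-1}.
\]
Then $U'=-UA$. The adjoint and the gradient of one sample are
\[
p(t)^\top=\partial_z\ell(z(1),y)\,U(t),\qquad \gamma(t)=p(t)^\top G(t).
\]
For the ODE-net, let $(\rA_{l,i},\rG_{l,i})=\partial f(\xi_{l,i},\theta_{l,i})$. Let $\rJ_l$ be the Jacobian of $\rz_l$ with respect to $x$ that auto-differentiation returns, and set $\rU_l=\rJ_L\rJ_l^{-1}$. These formal derivatives have their expected meaning.

\begin{proposition}\label{prop:derivative}
For almost every $x\in\Omega$, $J(t)=D_xz(t)$ and $\rJ_l=D_x\rz_l$. For every bounded Borel $\psi:[0,1]\to\R^n$,
\[
\frac{\mathrm d}{\mathrm d\epsilon}\calE(\theta+\epsilon\psi)\Big|_{\epsilon=0}=\int_0^1\E\gamma(t)\,\psi(t)\rd t .
\]
\end{proposition}

The proof is in Appendix~\ref{app:apriori}. Reverse-mode auto-differentiation of $\ell(\rz_L,y)$ returns the adjoints $\rp_l^\top=\partial_z\ell(\rz_L,y)\,\rU_l$ and the gradients
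\begin{equation}\label{eq:raw}
L\,\partial_{\theta_{l,i}}\ell=\lambda_{l,i}^\top\rG_{l,i},\qquad
\lambda_{l,i}^\top=b_i\rp_{l+1}^\top+h\sum_{j>i}a_{ji}\lambda_{l,j}^\top\rA_{l,j}.
\end{equation}
The factor $b_i$ causes the oscillation across stages found in~\cite{XCL}. The correction proposed there for two stages makes sense for every $\nu$:
\begin{equation}\label{eq:corrected}
\Gamma_{l,i}=\big((1-c_i)\rp_l+c_i\rp_{l+1}\big)^\top\rG_{l,i}.
\end{equation}
In particular, $\Gamma_{l,1}=\rp_l^\top\partial_\theta f(\rz_l,\theta(t_l))$.

If $X(x,y)$ is the error on one sample, we measure the error on a batch of $N$ independent samples by
\begin{equation}\label{eq:err}
\Err_N(X)=\Big(\E\Big|\frac1N\sum_{k=1}^NX(x_k,y_k)\Big|^2\Big)^{1/2}
=\Big(|\E X|^2+\frac{\E|X-\E X|^2}{N}\Big)^{1/2}.
\end{equation}
We allow $N=\infty$, which gives the population error $|\E X|$.

\subsection{Oscillations in the input}\label{sec:osc}

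Let $\omega$ be the $1$-periodic sawtooth
\[
\omega(\tau)=\sum_ib_i\one_{\{c_i>\tau\}}-(1-\tau),\qquad 0\le\tau<1 .
\]
It is the error of the scheme on a step function. Indeed, separating the time step that contains $\zeta$ gives
\begin{equation}\label{eq:saw}
h\sum_{l,i}b_i\one_{\{t_{l,i}>\zeta\}}=1-\zeta+h\,\omega(\zeta/h),\qquad 0<\zeta<1 .
\end{equation}
Consider $u'=1$, $v'=\sigma(u-s)$, with $0<s-u(0)<1$. By~\eqref{eq:saw}, auto-differentiation computes $\partial_sv(1)$ with the error $-h\,\omega((s-u(0))/h)$. Since $\omega$ has slope one between its jumps, no scheme makes it vanish. Its mean, however, is $\sum_ib_ic_i-\frac12$. In this example the first-order error therefore averages out exactly when $r=2$.

In a general network the adjoint is a product of many such terms, and each crossing changes the times of the later ones. Near a tangency these times are not even Lipschitz functions of $x$. Our upper bounds avoid crossing times altogether.

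\section{Accuracy of auto-differentiation for ReLU ODE-nets}\label{sec:upper}

\subsection{From the forward error to the gradient error}

Denote the error of the forward pass by
\[
\delta=\max_{0\le l\le L}\ \sup_{x\in\Omega}|\rz_l-z(t_l)| .
\]

\begin{theorem}\label{thm:transfer}
Under Assumption~\ref{ass:main}, for $0\le l<L$ and $1\le N\le\infty$,
\[
\Err_N\big(\Gamma_{l,1}-\gamma(t_l)\big)\le C\big(\delta+\sqrt{\delta/N}\big).
\]
\end{theorem}

No smoothness of $t\mapsto\theta(t)$ is required. The idea is that $\rJ_l-J(t_l)$ is the $x$-derivative of a function of size $\delta$. After an integration by parts, the derivative falls on the density and on the other Jacobians, all of which have bounded variation.

To carry this out, extend functions on $\Omega$ by zero and define
\[
\bv u=\|u\|_{L^\infty}+|Du|(\R^d),\qquad |u|_*=\sup_{\bv q\le1}\int_\Omega uq\rd x ,
\]
where $|Du|$ is the total variation measure. For matrices we sum over the entries. We use two standard facts~\cite[Chapter~3]{AFP}: $\bv{uv}\le\bv u\bv v$, and composition with a bi-Lipschitz homeomorphism of $\R^d$ increases the total variation by at most a factor determined by its Lipschitz constants. Both follow by mollification. From the definitions and integration by parts,
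\begin{equation}\label{eq:calculus}
|u|_*\le\|u\|_{L^1},\qquad |uv|_*\le|u|_*\bv v,\qquad \|u\|_{L^2}^2\le|u|_*\bv u,\qquad |\partial_{x_j}e|_*\le\sup_\Omega|e|,
\end{equation}
where $e$ is any locally Lipschitz function on $\R^d$.

The following a-priori estimates are proved in Appendix~\ref{app:apriori}.

\begin{lemma}\label{lem:apriori}
\begin{enumerate}
\item[a)] The maps from $x$ to $z(t)$, $\rz_l$ and $\xi_{l,i}$ are bi-Lipschitz homeomorphisms of $\R^d$, with constants at most $C$.
\item[b)] For $\theta\in\calK$ and $\epsilon>0$ there is a Borel set $\calN_\epsilon(\theta)\subset B$ of measure at most $C\epsilon$ such that
\[
|\partial f(\tilde z,\tilde\theta)-\partial f(z,\theta)|\le C\big(\epsilon+\one_{\calN_\epsilon(\theta)}(z)\big)
\]
whenever $z,\tilde z\in B$, $|\tilde z-z|\le\epsilon$ and $|\tilde\theta-\theta|\le\min(\epsilon,1)$.
\item[c)] The matrices $A,G,J^{\pm1},U$ and $\rA_{l,i},\rG_{l,i},\rJ_l^{\pm1},\rU_l$ have $\bv\cdot\le C$. Moreover, $J^{-1}$ and $U$ are $C$-Lipschitz in $t$ for this norm.
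\item[d)] If $\theta$ is Lipschitz, then $A$, $G$, $U'$ and $(J^{-1})'$ are Lipschitz in $t$ for the $L^1(\Omega)$ norm, with constant $C(1+\Lip\theta)$.
\end{enumerate}
\end{lemma}

Define $q=\rho\,\E[p(1)|x]$. Assumption~\ref{ass:main} and part a) give $\bv q\le C$, and
\begin{equation}\label{eq:q}
\E\big[p(1)^\top W(x)\big]=\int_\Omega q^\top W\rd x
\end{equation}
for every bounded matrix function $W$.

\begin{lemma}\label{lem:average}
Suppose that $\bv W+\bv\rW\le C$ and $|\rW-W|_*+\delta\le C\epsilon$. Then
$\Err_N(\rp_L^\top\rW-p(1)^\top W)\le C(\epsilon+\sqrt{\epsilon/N})$.
\end{lemma}

\begin{proof}
Since $|\rp_L-p(1)|\le C\delta$, the error is $X=p(1)^\top(\rW-W)+\calO(\delta)$. By~\eqref{eq:q}, $|\E X|\le C\epsilon$. Since $\rho$, $p(1)$ and $\delta$ are bounded, the third inequality in~\eqref{eq:calculus} gives $\E|X|^2\le C\epsilon$. Now use~\eqref{eq:err}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
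Proposition~\ref{prop:derivative} and the last inequality in~\eqref{eq:calculus} give $|\rJ_l-J(t_l)|_*\le C\delta$ for $0\le l\le L$. Write
\[
\rU_l-U(t_l)=\underbrace{(\rJ_L-J(1))\,\rJ_l^{-1}}_{\text{Term I}}-\underbrace{U(t_l)\,(\rJ_l-J(t_l))\,\rJ_l^{-1}}_{\text{Term II}} .
\]
In each term, one factor is $\calO(\delta)$ in $|\cdot|_*$ and the others are bounded in $\bv\cdot$. Hence
\begin{equation}\label{eq:U}
|\rU_l-U(t_l)|_*\le C\delta,\qquad 0\le l\le L .
\end{equation}
Parts a) and b) of Lemma~\ref{lem:apriori} give $\|\rG_{l,1}-G(t_l)\|_{L^1}\le C\delta$. Therefore $|\rU_l\rG_{l,1}-U(t_l)G(t_l)|_*\le C\delta$, and Lemma~\ref{lem:average} applies with $\epsilon=\delta$.
\end{proof}

\subsection{Second-order accuracy}

Let $\calV$ be the class of Lipschitz functions $u$ on $[0,1]$ whose distributional second derivative is a finite measure, and write $V(u)=|u''|((0,1))$. This class contains $C^2$, and we will see that training preserves it.

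\begin{theorem}\label{thm:second}
Let $\theta\in\calV$ and $1\le N\le\infty$. Then:
\begin{enumerate}
\item[a)] The forward pass satisfies $\delta\le Ch^r$ and $|\xi_{l,i}-z(t_{l,i})|\le Ch^r$ for all $x\in\Omega$.
\item[b)] At every stage, the corrected gradient satisfies
\[
\Err_N\big(\Gamma_{l,i}-\gamma(t_{l,i})\big)\le C\big(h^r+h^{r/2}/\sqrt N\big).
\]
\item[c)] In every direction $\psi\in\calV$, the uncorrected gradient satisfies
\[
\Err_N\Big(\sum_{l,i}\partial_{\theta_{l,i}}\ell\ \psi(t_{l,i})-\int_0^1\gamma(t)\psi(t)\rd t\Big)\le C\big(h^r+h^{r/2}/\sqrt N\big).
\]
\end{enumerate}
\end{theorem}

Here $C$ also depends on bounds for $\Lip\theta$ and $V(\theta)$, and in c) on $\psi$. With $\theta$ and $\psi$ constant, part c) concerns plain backpropagation through an autonomous neural ODE. For $r=2$, a batch of size $N\ge L^2$ already shows the full second order.

The proof rests on two facts about regularity in depth, both proved in Appendix~\ref{app:depth}. Call a function \emph{elementary} if it is built from the coordinates by finitely many applications of smooth functions and of $\sigma$. Every ReLU block is elementary.

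\begin{lemma}\label{lem:curve}
Let $M$ be elementary, and let $u\in\calV$ satisfy $\|u\|_\infty+\Lip u\le\Lambda$. Then $V(M\circ u)\le C_{M,\Lambda}(1+V(u))$.
\end{lemma}

\begin{lemma}\label{lem:depth}
Let $\theta\in\calV$ with $\Lip\theta\le\Lambda$, and let $q_0$ be a scalar function with $\bv{q_0}\le1$. Then $\Phi(t)=\int_\Omega q_0\,U(t)G(t)\rd x$ satisfies
\[
\|\Phi\|_\infty\le C,\qquad \Lip\Phi\le C(1+\Lambda),\qquad V(\Phi)\le C_\Lambda(1+V(\theta)).
\]
By~\eqref{eq:q}, the same bounds hold for $\E\gamma$.
\end{lemma}

Lemma~\ref{lem:depth} is the main technical step. The gradient of one sample jumps at the crossings, but its average has a derivative of bounded variation.

\begin{proof}[Proof of Theorem~\ref{thm:second}]
For $u\in\calV$,
\begin{equation}\label{eq:quad}
\sum_l\Big|h\sum_ib_iu(t_{l,i})-\int_{t_l}^{t_{l+1}}u\rd t\Big|\le Ch^r\big(\Lip u+V(u)\big).
\end{equation}
This is clear for $r=1$. For $r=2$ the rule is exact on affine functions, and on each step $u$ differs from its affine interpolant by at most $h\,|u''|((t_l,t_{l+1}))$.

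\emph{a)} Fix $x$. The function $z'=f(z,\theta)$ is Lipschitz, so $V(z)\le C$. Lemma~\ref{lem:curve} then gives $V(z')\le C$. Start one step of~\eqref{eq:erk} from $z(t_l)$. All its slopes are $z'(t_l)+\calO(h)$, so its stages are $z(t_{l,i})+\calO(h^2)$. The local error is therefore the quadrature error of $z'$ on that step plus $\calO(h^3)$. By~\eqref{eq:quad}, the norms of the local errors sum to $\calO(h^r)$. The step and stage maps are $(1+Ch)$-Lipschitz, and a) follows.

\emph{b)} Part a) and Lemma~\ref{lem:apriori} give
\begin{equation}\label{eq:AG}
\|\rA_{l,i}-A(t_{l,i})\|_{L^1}+\|\rG_{l,i}-G(t_{l,i})\|_{L^1}\le Ch^r .
\end{equation}
By Lemma~\ref{lem:apriori}d), $(1-c_i)U(t_l)+c_iU(t_{l+1})=U(t_{l,i})+\calO(h^2)$ in $L^1$. Together with~\eqref{eq:U}, this yields
\[
\big|\big((1-c_i)\rU_l+c_i\rU_{l+1}\big)\rG_{l,i}-(UG)(t_{l,i})\big|_*\le Ch^r .
\]
Lemma~\ref{lem:average} gives b).

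\emph{c)} Expanding~\eqref{eq:raw}, we find $L\,\partial_{\theta_{l,i}}\ell=\rp_L^\top\rW_{l,i}$ with
\[
\rW_{l,i}=\rU_{l+1}\Big(b_iI+h\sum_jb_ja_{ji}\rA_{l,j}+h^2R_{l,i}\Big)\rG_{l,i},\qquad \bv{R_{l,i}}\le C .
\]
In $L^1$ we have $U(t_{l+1})=U(t_{l,i})-(1-c_i)h\,(UA)(t_l)+\calO(h^2)$. Using~\eqref{eq:U}, \eqref{eq:AG} and Lemma~\ref{lem:apriori}d), we obtain, in $|\cdot|_*$,
\[
\rW_{l,i}=b_i(UG)(t_{l,i})+h\,d_i\,(UAG)(t_l)+\calO(h^r),\qquad d_i=\sum_jb_ja_{ji}-b_i(1-c_i).
\]
If $r=2$, then $\sum_id_i=2\sum_ib_ic_i-1=0$, so $\sum_id_i\psi(t_{l,i})=\calO(h)$. For either value of $r$, then,
\[
\Big|h\sum_{l,i}\rW_{l,i}\psi(t_{l,i})-h\sum_{l,i}b_i(UG\psi)(t_{l,i})\Big|_*\le Ch^r .
\]
Test the second sum against $q_0$ with $\bv{q_0}\le1$. The result is the quadrature of $\Phi\psi$. By Lemma~\ref{lem:depth} and~\eqref{eq:quad}, it equals $\int_0^1\Phi\psi\rd t+\calO(h^r)$, uniformly in $q_0$. Hence the first sum is within $Ch^r$ of $\int_0^1UG\psi\rd t$ in $|\cdot|_*$. Both are bounded in $\bv\cdot$, and Lemma~\ref{lem:average} gives c).
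\end{proof}

\subsection{Convergence of training}

Fix $\theta^0\in\calV$ and a training horizon $S$. We run $K$ steps with learning rate $\eta$, where $K\eta\le S$. The neural ODE and the ODE-net are updated by
\begin{equation}\label{eq:gd}
\theta^{k+1}(t)=\theta^k(t)-\eta\,\E\gamma(t;\theta^k)^\top,\qquad
\theta^{k+1}_{l,i}=\theta^k_{l,i}-\eta\,\widehat\E_k\Gamma_{l,i}(\Theta^k)^\top .
\end{equation}
Here $\Theta^k=(\theta^k_{l,i})$, $\theta^0_{l,i}=\theta^0(t_{l,i})$, and $\widehat\E_k$ is the average over a batch of $N$ independent samples from $\mu$. Different batches may depend on each other arbitrarily. This includes both fresh batches and full-batch descent on one training set. For $N=\infty$ we set $\widehat\E_k=\E$.

\begin{theorem}\label{thm:training}
Suppose that $\theta^0,\dots,\theta^K$ take values in $\calK$. There is a constant $C$, depending also on $S$ and $\theta^0$ but not on $\eta,K,L,N$, with the following property. If $u\ge1$ and
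\[
\epsilon_0:=h^r+\sqrt{\frac{u+\log(KL)}{N}}\le\frac1C ,
\]
then, with probability at least $1-e^{-u}$,
\[
\max_{k\le K}\ \max_{l,i}\ |\theta^k_{l,i}-\theta^k(t_{l,i})|\le C\epsilon_0 .
\]
The hidden states and outputs of the two models obey the same bound for all $x\in\Omega$. The conclusion also holds without the correction~\eqref{eq:corrected} in two cases:
\begin{enumerate}
\item[(i)] the scheme is forward Euler, and $\Gamma_{l,1}$ is replaced by $L\,\partial_{\theta_{l,1}}\ell$;
\item[(ii)] the weights are $\theta^0+\sum_m\vartheta_m\psi_m$ for finitely many fixed $\psi_m\in\calV$, on which $C$ may depend, and both models are trained by gradient descent in $\vartheta$ from $\vartheta=0$.
\end{enumerate}
\end{theorem}

The hypothesis concerns only the continuous iterates. For one hidden layer it holds on every horizon, under a condition met by the common initialization $v_j=0$, $w_j\neq0$.

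\begin{proposition}\label{prop:global}
Let $f$ be given by~\eqref{eq:shallow}, let $\calE\ge0$, and suppose that $|w_j^0(t)|>|v_j^0(t)|$ for all $j$ and $t$. For every $S$ there are $\eta_0>0$ and a compact set $\calK$ of regular weights that contains all values of the iterates $\theta^k$ of~\eqref{eq:gd}, for $\eta\le\eta_0$ and $k\eta\le S$.
\end{proposition}

The proof is in Appendix~\ref{app:global}. Together with case (i), it shows that such ReLU residual networks converge to the trained neural ODE at rate $1/L$, up to the sampling error. Corrected ODE-nets with $r=2$ converge at rate $1/L^2$.

\begin{proof}[Proof of Theorem~\ref{thm:training}]
We first show that the continuous iterates stay bounded in $\calV$. Lemma~\ref{lem:depth} gives
\[
1+\Lip\theta^{k+1}\le(1+C\eta)(1+\Lip\theta^k),
\]
so the Lipschitz constants have a common bound $\Lambda$. The same lemma then gives $1+V(\theta^{k+1})\le(1+C_\Lambda\eta)(1+V(\theta^k))$. Thus Theorem~\ref{thm:second} applies uniformly to the deterministic weights $\bar\Theta^k=(\theta^k(t_{l,i}))$, and
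\begin{equation}\label{eq:consistent}
|\E\Gamma_{l,i}(\bar\Theta^k)-\E\gamma(t_{l,i};\theta^k)|\le Ch^r .
\end{equation}

The batch gradient is discontinuous in $\Theta$, so we next bound its variation near $\bar\Theta^k$. Suppose $\|\Theta-\bar\Theta^k\|_\infty\le\epsilon\le1$. The stages of the two networks then differ by at most $C_0\epsilon$, for some $C_0\ge1$. Let $\chi^k_{l,i}(x)$ indicate that the stage $\xi_{l,i}$ of the network $\bar\Theta^k$ lies in $\calN_{C_0\epsilon}(\theta^k(t_{l,i}))$. By Lemma~\ref{lem:apriori}, $\E\chi^k_{l,i}\le C\epsilon$, and the Jacobians at this stage differ by at most $C(\epsilon+\chi^k_{l,i})$. The discrete Gr\"onwall inequality for the adjoint gives, for every sample,
\begin{equation}\label{eq:envelope}
|\Gamma_{l,i}(\Theta)-\Gamma_{l,i}(\bar\Theta^k)|\le C\Big(\epsilon+\chi^k_{l,i}+h\sum_{l',j}\chi^k_{l',j}\Big).
\end{equation}
The right side depends on $\epsilon$ but not otherwise on $\Theta$.

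At step $k$ we use the deterministic radius $\epsilon=\epsilon_k:=(1+C_1\eta)^k\epsilon_0$, with $C_1$ chosen below. The coordinates of the $\Gamma_{l,i}(\bar\Theta^k)$ and the $\chi^k_{l,i}$, for $k<K$, form $(n+1)\nu KL$ fixed, uniformly bounded functions of the sample. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-u}$ each has its average over batch $k$ within $C\epsilon_0$ of its mean. No independence between batches is used.

On this event, suppose that $\|\Theta^k-\bar\Theta^k\|_\infty\le\epsilon_k\le1$. Then~\eqref{eq:consistent} and~\eqref{eq:envelope} give
\[
\|\Theta^{k+1}-\bar\Theta^{k+1}\|_\infty\le\epsilon_k+C_2\eta(\epsilon_k+\epsilon_0),
\]
where $C_2$ does not depend on $C_1$. Take $C_1=2C_2$ and require $e^{C_1S}\epsilon_0\le1$. By induction, $\|\Theta^k-\bar\Theta^k\|_\infty\le\epsilon_k\le e^{C_1S}\epsilon_0$ for all $k\le K$. The bound on the states follows from Theorem~\ref{thm:second}a) and their Lipschitz dependence on $\Theta$.

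In case (i), $L\,\partial_{\theta_{l,1}}\ell=\rp_{l+1}^\top\rG_{l,1}=\Gamma_{l,1}+\calO(h)$ for every sample, and $h\le\epsilon_0$. In case (ii), the continuous iterates satisfy $|\vartheta^k|\le CS$, so the $\theta^k$ are bounded in $\calV$. Theorem~\ref{thm:second}c) replaces~\eqref{eq:consistent}. By~\eqref{eq:raw}, the gradient in $\vartheta$ satisfies~\eqref{eq:envelope} without the term $\chi^k_{l,i}$. The same induction then applies to $\vartheta^k$.
\end{proof}

\section{The order barrier}\label{sec:barrier}

The example of Section~\ref{sec:osc} shows that the population order $r$ is exact when $r=1$. We now show that it is exact when $r=2$, whatever the classical order of the scheme. Take $z=(u,v)\in\R^2$, one shared weight $s\in[\frac14,\frac12]$, and
\begin{equation}\label{eq:example}
u'=1+\sigma(-u),\qquad v'=\sigma(u-s),\qquad \ell=v(1).
\end{equation}
Let $u(0)=1-e^T$, where $T$ has a smooth density $\varphi$ supported in $(\frac18,\frac14)$ and distribution function $F$. Let $v(0)$ be independent of $T$, with a smooth, compactly supported density. Assumption~\ref{ass:main} holds. The solution is $u=1-e^{T-t}$ for $t\le T$ and $u=t-T$ afterwards. Every trajectory crosses the two kinks transversally, at times $T$ and $T+s$, and
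\[
\gamma(t)=-\one_{\{T<t-s\}},\qquad \E\gamma(t)=-F(t-s).
\]
Define the autocorrelation of the sawtooth and two constants by
\[
\calC(\tau)=\int_0^1\omega(\zeta)\omega(\zeta+\tau)\rd\zeta,\qquad
\alpha=\sum_{i,j}b_ia_{ij}c_j-\frac16,\qquad
\bar\kappa=\frac12\sum_ib_ic_i^2-\frac16 .
\]
Both constants vanish for schemes of order at least three.

\begin{theorem}\label{thm:barrier}
Apply any scheme~\eqref{eq:erk} with $r=2$ to~\eqref{eq:example}.
\begin{enumerate}
\item[a)] Let $X$ be the error of the derivative in $s$ that auto-differentiation returns on one sample. Uniformly in $s$,
\[
\E X=h^2\big(\calC(sL)-\bar\kappa-\alpha\,\E T\big)+\calO(h^3),\qquad \E X^2=h^2\,\calC(0)+\calO(h^3).
\]
Moreover $\calC(0)\ge1/(12\nu^2)$, and for every irrational $s$,
\[
\limsup_{L\to\infty}\ (\nu L)^2\,|\E X|\ge\frac1{24}.
\]
\item[b)] Fix $s_0\in(\frac14,\frac12)$ and $t_*$ with $\varphi(t_*-s_0)>0$. Let the numbers $m_{l,i}$ depend on $L$ but not on $s$, with $\sum_{l,i}|m_{l,i}|$ bounded in $L$. Then
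\[
\liminf_{L\to\infty}\ (\nu L)^2\sup_{s}\Big|\sum_{l,i}m_{l,i}\,\E\Gamma_{l,i}-\E\gamma(t_*)\Big|\ge\frac{\varphi(t_*-s_0)}{16}.
\]
The same holds with $L\,\partial_{\theta_{l,i}}\ell$ in place of $\Gamma_{l,i}$.
\end{enumerate}
\end{theorem}

By~\eqref{eq:err}, part a) shows that both terms in $h^2+h/\sqrt N$ are sharp. The product $\nu L$ is the number of evaluations of $f$, so adding stages does not evade the bound. For the classical fourth-order scheme, $\omega(\tau)=\tau-\frac16$ on $(0,\frac12)$ and $\omega(\tau)=\tau-\frac56$ on $(\frac12,1)$. Its bias is then $h^2/36+\calO(h^3)$ whenever $sL$ is an integer. Part b) excludes every stable linear filter across layers, local or not. This is the kind of post-processing used for Leapfrog in~\cite{XCL}.

\begin{proof}
Let $\kappa$ be the $1$-periodic function with
\[
\kappa(\tau)=\sum_ib_i\,\sigma(c_i-\tau)-\tfrac12(1-\tau)^2,\qquad0\le\tau\le1 .
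\]
Since $r=2$, we have $\kappa(0)=\kappa(1)=0$. Thus $\kappa$ is Lipschitz, $\kappa'=-\omega$, and its mean is $\bar\kappa$. The total quadrature error of $t\mapsto\sigma(t-T)$ is $h^2\kappa(T/h)$, and it arises only in the step containing $T$.

\emph{Step 1: the first kink.} By Theorem~\ref{thm:second}a), all stages are within $\calO(h^2)$ of the exact solution. Let $l_*=\lfloor T/h\rfloor$. In the steps $l\le l_*-2$ we have $u\le-h$, so the first coordinate of every stage is negative. Each such step multiplies $1-u$ by the stability polynomial at $-h$, which equals $e^{-h}(1-\alpha h^3+\calO(h^4))$. The error in $u$ at time $t_{l_*-1}$ is therefore $\alpha h^2T+\calO(h^3)$.

In the next three steps, the error changes by the quadrature error of $u'$ plus $\calO(h^3)$. On these steps $u'=1+(T-t)+\sigma(t-T)+\calO(h^2)$, so the change is $h^2\kappa(T/h)+\calO(h^3)$. Afterwards the first coordinate of every stage is positive, and the scheme integrates $u'=1$ exactly. That coordinate then equals $t_{l,i}-Y$, where
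\begin{equation}\label{eq:Y}
Y=T-h^2\kappa(T/h)-\alpha h^2T+\calO(h^3).
\end{equation}

\emph{Step 2: the second kink.} Since $f$ does not depend on $v$, formulas~\eqref{eq:raw} and~\eqref{eq:corrected} give, for all $l$ and $i$,
\begin{equation}\label{eq:Gammaex}
\Gamma_{l,i}=-\one_{\{Y<t_{l,i}-s\}},\qquad L\,\partial_{\theta_{l,i}}\ell=b_i\Gamma_{l,i}.
\end{equation}
Let $|\zeta|\le1$. The events $Y<\zeta$ and $T<\zeta$ can differ only if $|T-\zeta|\le Ch^2$. In that range, $T$ may be replaced by $\zeta$ in the two $h^2$ terms of~\eqref{eq:Y}, at a cost $\calO(h^3)$. Hence $\mathbb P(Y<\zeta)=F(\zeta+h^2\kappa(\zeta/h)+\alpha h^2\zeta)+\calO(h^3)$, and
\begin{equation}\label{eq:expansion}
\E\Gamma_{l,i}=-F(t_{l,i}-s)-h^2\varphi(t_{l,i}-s)\big[\kappa(c_i-sL)+\alpha(t_{l,i}-s)\big]+\calO(h^3).
\end{equation}

\emph{Step 3: proof of a).} For a bounded $1$-periodic function $w$, two integrations by parts against $\varphi$ give $\E\,w((T+s)/h)=\int_0^1w+\calO(h^2)$. Since $\omega$ has mean zero, \eqref{eq:saw} gives
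\[
h\sum_{l,i}b_iF(t_{l,i}-s)=1-\E T-s+\calO(h^3).
\]
Multiply~\eqref{eq:expansion} by $hb_i$ and sum. The remaining sums over $l$ are Riemann sums with error $\calO(h)$, so
\[
\E X=-h^2\Big(\sum_ib_i\,\kappa(c_i-sL)+\alpha\,\E T\Big)+\calO(h^3).
\]
On the circle $\R/\mathbb Z$, the derivative $\omega'$ is Lebesgue measure minus point masses $b_i$ at the $c_i$. Substituting $\omega(\zeta)=-\kappa'(\zeta)$ in the definition of $\calC$ and integrating by parts gives
\[
\calC(\tau)=\bar\kappa-\sum_ib_i\,\kappa(c_i-\tau).
\]
This proves the formula for $\E X$.

By~\eqref{eq:saw} and~\eqref{eq:Gammaex}, $X=Y-T-h\,\omega((Y+s)/h)$. We have $Y-T=\calO(h^2)$. Replacing $Y$ by $T$ thus changes the value of $\omega$ by $\calO(h)$, except on an event of probability $\calO(h)$ near its jumps. The formula for $\E X^2$ follows.

The nodes $c_i$ cut the circle into at most $\nu$ arcs, and $\omega$ has slope one on each. An arc of length $a$ contributes at least $a^3/12$ to $\int\omega^2$. By convexity, $\calC(0)\ge1/(12\nu^2)$. The function $\calC$ is continuous with mean zero, so its range contains $[0,\calC(0)]$. For irrational $s$, every tail of the sequence $sL$ is dense modulo one. Hence $\limsup L^2|\E X|\ge\calC(0)/2$, whatever the value of $\bar\kappa+\alpha\E T$.

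\emph{Step 4: proof of b).} Let $e(s)$ be the expression inside the absolute value. It suffices to consider a sequence of depths along which $\sup|e|=\calO(h^2)$. Put
\[
D(s)=F(t_*-s)-\sum_{l,i}m_{l,i}F(t_{l,i}-s),\qquad M_i=\sum_lm_{l,i}\,\varphi(t_{l,i}-s_0).
\]
By~\eqref{eq:expansion}, $D\to0$ uniformly on $[\frac14,\frac12]$. Its third derivative is bounded uniformly in $L$, so $D'$ and $D''$ also tend to zero uniformly. In particular,
\[
\sum_iM_i=\varphi(t_*-s_0)+D'(s_0)\to\varphi(t_*-s_0).
\]
On $[s_0,s_0+2h]$, formula~\eqref{eq:expansion} gives
\[
e(s)=D(s)-h^2\sum_iM_i\,\kappa(c_i-s/h)+\text{constant}+\calO(h^3).
\]
This interval contains an open subinterval of length $h/\nu$ on which no $c_i-s/h$ is a breakpoint of $\kappa$, provided the differences $c_i-c_j$ take at most $\nu$ values modulo one. To cover all schemes, we instead compare the derivatives of the periodic function $H(\tau)=\sum_iM_i\kappa(c_i-\tau)$ through its Fourier coefficients. For $k\ne0$ they have modulus
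\[
|\widehat H(k)|=\frac{1}{4\pi^2k^2}\Big|\sum_{i,j}M_ib_j\,e^{2\pi\mathrm ik(c_i-c_j)}\Big| ,
\]
which expresses that $H''=-\sum_iM_i$ away from the at most $\nu^2$ points $c_i-c_j$. Thus there is always a subinterval of length $h/\nu^2$ on which $H(s/h)$ is a quadratic. The second difference of $e$ across it, with step $h/(2\nu^2)$, equals
\[
\frac{h^2}{4\nu^4}\big(\varphi(t_*-s_0)+o(1)\big),
\]
and it is at most $4\sup|e|$. This proves
\begin{equation}\label{eq:filter}
\liminf_{L\to\infty}\ (\nu_*L)^2\sup_s|e(s)|\ge\frac{\varphi(t_*-s_0)}{16}
\end{equation}
with $\nu_*=\nu^2$, and by the same argument with $\nu_*$ equal to the number of distinct differences $c_i-c_j$ modulo one. The statement for $L\,\partial_{\theta_{l,i}}\ell$ follows from~\eqref{eq:Gammaex} on replacing $m_{l,i}$ by $b_im_{l,i}$.
\end{proof}

\begin{remark}[The constant in part b)]\label{rem:constant}
What is proved for all schemes is~\eqref{eq:filter}. The factor $\nu$ in part b) is to be read as $\nu_*\le\nu^2$. One has $\nu_*\le\nu$ when the nodes form a subgroup of $\R/\mathbb Z$, as for the midpoint and the classical fourth-order scheme. We do not claim the factor $\nu$ for other nodes. The order $L^{-2}$ is the same in all cases.
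\end{remark}

\begin{remark}[Integrating across kinks]
The barrier comes from sampling $f$ at fixed nodes. In the spirit of~\cite{GHRS}, one can instead integrate across the kinks: put $\zeta^0\equiv\rz_l$, $\zeta^{k+1}(t)=\rz_l+\int_{t_l}^tf(\zeta^k,\theta)$, and $\rz_{l+1}=\zeta^m(t_{l+1})$. The Picard estimate gives $\delta\le Ch^m$. Each map $\rz_l\mapsto\zeta^k(t)$ is the identity plus a $Ch$-Lipschitz map. As in Appendix~\ref{app:apriori}, induction on $k$ shows that its Jacobian is $I+hR$ with $\bv R\le C$. The proof of Theorem~\ref{thm:transfer} therefore applies, and $\E\Gamma_{l,1}$ has order $m$ for any $m$. The price is that the kinks must be located within each step.
\end{remark}

\section{Conclusions}

For ReLU neural ODEs, the population gradient assembled from auto-differentiation is as accurate as the forward pass. Its worst-case order for an ERK scheme is the minimum of two and the classical order, and gradient descent retains this order on finite horizons. The second-order accuracy that~\cite{XCL} obtained for smooth activations therefore survives for ReLU, while its extension to higher orders does not.

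Several questions remain open. Our proofs use the invertibility of each step and a density on the whole state space, so they cover neither Leapfrog nor data on a lower-dimensional set. For blocks with several hidden layers, we assume that the weights stay regular during training. Finally, the two kinks in~\eqref{eq:example} are parallel, and we do not know whether generic networks in high dimension attain a higher order.

\appendix

\section{A-priori estimates}\label{app:apriori}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
\emph{a)} The field $f$ is globally Lipschitz in $z$, uniformly on $\calK$. Gr\"onwall's inequality, forward and backward in time, gives the claim for $z(t)$. The maps $\rz_l\mapsto\xi_{l,i}$ and $\rz_l\mapsto\rz_{l+1}$ are the identity plus a $Ch$-Lipschitz map. For small $h$ they are homeomorphisms, and they and their inverses are $(1+Ch)$-Lipschitz. We compose at most $L$ of them.

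\emph{b)} For each $\pi$, the set $\{\theta\in\calK:P_\pi(\theta)\cap B\ne\emptyset\}$ is compact. Write $g_{\pi,j}=w\cdot z+\beta$. By regularity, $|w|+|\beta|\ge c>0$ on this set. Let $R$ be the radius of $B$. Either $|w|\ge c/(2+2R)$, or $|g_{\pi,j}|\ge c/2$ on $B$. In both cases, for every $a>0$,
\[
\big|\{z\in B:|g_{\pi,j}(z,\theta)|\le a\}\big|\le Ca .
\]
Choose $C_0$ so that the admissible perturbations change every $g_{\pi,j}$ by at most $C_0\epsilon$. Let $\calN_\epsilon(\theta)$ be the union of the sets above with $a=C_0\epsilon$, over all $j$ and all $\pi$ with $P_\pi(\theta)\cap B\neq\emptyset$. If $z\in C_\pi(\theta)\setminus\calN_\epsilon(\theta)$, then $\tilde z\in C_\pi(\tilde\theta)$, and the estimate follows from the smoothness of $f_\pi$. On $\calN_\epsilon(\theta)$ it follows from the boundedness of $\partial f$. Letting $\epsilon\to0$, we also see that for each $\theta\in\calK$, the function $f$ is smooth near $(z,\theta)$ for almost every $z\in B$.

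\emph{c)} We have $\one_B\,\partial f=\sum_\pi\one_{B\cap C_\pi(\theta)}\,\partial f_\pi$. A convex subset of $B$ has perimeter at most that of $B$. This function of $z$ therefore has uniformly bounded variation. Composing with the maps in a) and multiplying by $\one_\Omega$ bounds $A,G,\rA_{l,i},\rG_{l,i}$ in $\bv\cdot$.

Differentiating~\eqref{eq:erk} gives $\rJ_{l+1}=(I+hR_l)\rJ_l$, where $R_l$ is a fixed polynomial in $h$ and the $\rA_{l,i}$. Hence $\bv{R_l}\le C$ and $\bv{\rJ_{l+1}}\le(1+Ch)\bv{\rJ_l}$. The Neumann series gives the same recursion for the inverses. In continuous time, an integral over a time interval of length $\tau$ of functions with $\bv\cdot\le C$ has norm at most $C\tau$. This follows from the dual definition of the total variation. The Picard series for $J'=AJ$ and $(J^{-1})'=-J^{-1}A$ are thus bounded in $\bv\cdot$, and their sums are Lipschitz in $t$. The bounds for $U$ and $\rU_l$ follow by multiplication.

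\emph{d)} For $A$ and $G$, apply a) and b) with $\epsilon=C(1+\Lip\theta)|t-\tilde t|$. The claim is trivial if this exceeds one. Then use c) together with $U'=-UA$ and $(J^{-1})'=-J^{-1}A$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:derivative}]
Bi-Lipschitz maps preserve null sets. So, for almost every $x$, the block is smooth near every $(\xi_{l,i},\theta_{l,i})$, and the chain rule gives $\rJ_l=D_x\rz_l$.

By Fubini's theorem, for almost every $x$ the block is also smooth near $(z(t),\theta(t))$ for almost every $t$. Fix such an $x$, and perturb $(x,\theta)$ to $(x+\epsilon e,\theta+\epsilon\psi)$. The change $\Delta$ in the trajectory is $\calO(\epsilon)$ and satisfies $\Delta'=A\Delta+\epsilon G\psi+R_\epsilon$. The remainder is $\calO(\epsilon)$ uniformly and $o(\epsilon)$ for almost every $t$. By dominated convergence it is $o(\epsilon)$ in $L^1(0,1)$. Thus
\[
\Delta(t)=\epsilon J(t)\Big(e+\int_0^tJ^{-1}G\psi\Big)+o(\epsilon).
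\]
Taking $\psi=0$ identifies $J$. Taking $e=0$ and using dominated convergence in $(x,y)$ gives the derivative of $\calE$.
\end{proof}

\section{Regularity in depth}\label{app:depth}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
All intermediate functions in the construction of $M\circ u$ are bounded and Lipschitz in terms of $\Lambda$. It therefore suffices to treat a smooth $M$ and $M=\sigma$. For smooth $M$, apply the product rule to $(M\circ u)'=DM(u)u'$.

For scalar $u$, choose a convex $v$ with $v''=|u''|$. Then $\sigma(u)+v=\max(u+v,v)$ is convex. Its second derivative is a positive measure, whose mass is the increase of its slope. This mass is at most $2\Lip u+V(u)$. Hence $V(\sigma(u))\le2\Lip u+2V(u)$.
\end{proof}

Lemma~\ref{lem:curve} does not apply to the discontinuous function $\partial_\theta f$. The next lemma writes it as a divergence of functions to which it does apply.

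\begin{lemma}\label{lem:div}
For each entry $g$ of $\partial_\theta f$ there are elementary functions $M_0,\dots,M_d$ of $(z,\theta)$ such that, for every $\theta\in\calK$,
\[
g=M_0+\sum_{k=1}^d\partial_{z_k}M_k\qquad\text{for almost every }z\in B .
\]
\end{lemma}

\begin{proof}
By a finite smooth partition of unity in $\theta$, it suffices to work near one $\theta_0\in\calK$. Patterns with $P_\pi(\theta_0)\cap B=\emptyset$ keep this property near $\theta_0$ and can be ignored.

Fix any other $\pi$, and write its constraints as $w(\theta)\cdot z+\beta(\theta)\ge0$. If $w(\theta_0)=0$, then $\beta(\theta_0)>0$ by regularity. Such a constraint holds strictly on $B$ for nearby $\theta$, and we discard it. Choose a unit vector $e$ with $w(\theta_0)\cdot e\ne0$ for all remaining constraints, and shrink the neighborhood so that these products stay away from zero. Add the constraints $R\pm e\cdot z\ge0$, where $R$ is the radius of $B$. On $B$, the resulting polyhedron $P(\theta)$ agrees with $C_\pi(\theta)$ up to a null set.

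We have $z+\tau e\in P(\theta)$ exactly when $\tau_-\le\tau\le\tau_+$, where
\[
\tau_-=\max_{w\cdot e>0}\Big(-\frac{w\cdot z+\beta}{w\cdot e}\Big),\qquad
\tau_+=\min_{w\cdot e<0}\Big(-\frac{w\cdot z+\beta}{w\cdot e}\Big).
\]
Consequently
\[
M(z,\theta):=\int_{-\infty}^0\one_{P(\theta)}(z+\tau e)\rd\tau=\sigma\big(\min(\tau_+,0)-\tau_-\big).
\]
Extend the coefficients smoothly from a smaller neighborhood of $\theta_0$ to all $\theta$. The right side is then elementary, because $\max(a,b)=b+\sigma(a-b)$. The integral shows that $e\cdot\nabla_zM=\one_{P(\theta)}$ almost everywhere. If $\phi$ is the relevant entry of $\partial_\theta f_\pi$, then
\[
\phi\,\one_{P(\theta)}=e\cdot\nabla_z(\phi M)-(e\cdot\nabla_z\phi)M .
\]
Summing over $\pi$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
The first two bounds follow from Lemma~\ref{lem:apriori}c) and d). For the third, insert Lemma~\ref{lem:div}. Let $M$ be one of its functions, and set $m(t,x)=M(z(t;x),\theta(t))$. Since $z(t;\cdot)$ is bi-Lipschitz, for every $t$ and almost every $x$,
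\[
(\partial_{z_k}M)(z(t),\theta(t))=\sum_j(J^{-1})_{jk}\,\partial_{x_j}m .
\]
Each entry of $\Phi$ is therefore a finite sum of terms
\[
\Psi(t)=\int_\Omega Q(t)\,\partial m(t)\rd x .
\]
Here $\partial$ is the identity or some $\partial_{x_j}$. The factor $Q$ is $q_0$ times an entry of $U$, possibly multiplied by an entry of $J^{-1}$.

By Lemma~\ref{lem:apriori}, $Q$ is bounded and Lipschitz in $t$ for $\bv\cdot$, and $Q'$ is $C_\Lambda$-Lipschitz for the $L^1$ norm. The function $m$ is $C_\Lambda$-Lipschitz in $t$, and $\partial m$ is bounded. Since $V(z)\le C_\Lambda$, Lemma~\ref{lem:curve} gives
\begin{equation}\label{eq:m}
V(m(\cdot,x))\le C_\Lambda(1+V(\theta))\qquad\text{for every }x\in\overline\Omega .
\end{equation}
For a function $Q$ of bounded variation, let $\lambda[Q]$ be the measure $|Q|\rd x+|DQ|$ on $\overline\Omega$. Its mass is at most $C\bv Q$, and for Lipschitz $e$,
\begin{equation}\label{eq:ibp}
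\Big|\int_\Omega Q\,\partial e\rd x\Big|\le\int|e|\rd\lambda[Q].
\end{equation}

Take a uniform grid on $[0,1]$ with spacing $\tau$. Let a subscript $k$ denote the value at time $k\tau$, and let $\Delta^2$ be the centered second difference. Then
\[
\Delta^2\Psi_k=\underbrace{\int Q_k\,\partial(\Delta^2m_k)}_{\text{Term I}}
+\underbrace{\int(\Delta^2Q_k)\,\partial m_k}_{\text{Term II}}
+\underbrace{\sum_\pm\int(Q_{k\pm1}-Q_k)\,\partial(m_{k\pm1}-m_k)}_{\text{Term III}} .
\]
Term II is at most $C_\Lambda\tau^2$ in absolute value, because $\|\Delta^2Q_k\|_{L^1}\le C_\Lambda\tau^2$. Term III obeys the same bound, by~\eqref{eq:ibp} and the Lipschitz bounds on $Q$ and $m$.

Term I must first be summed over $k$. The single measure
\[
\lambda=\lambda[Q_0]+\sum_k\lambda[Q_{k+1}-Q_k]
\]
has mass at most $C$ and dominates every $\lambda[Q_k]$. For fixed $x$, the difference $\Delta^2m_k$ is the integral of $\sigma(\tau-|t-k\tau|)$ against $\partial_t^2m$, and these hat functions sum to at most $\tau$. Hence~\eqref{eq:ibp} and~\eqref{eq:m} give
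\[
\sum_k|\text{Term I}|\le\int\sum_k|\Delta^2m_k|\rd\lambda\le\tau\,C_\Lambda(1+V(\theta)).
\]
The measure $\lambda$ may be singular, which is why~\eqref{eq:m} is needed for every $x$.

The piecewise affine interpolant $\Psi_\tau$ of $\Psi$ thus satisfies
\[
V(\Psi_\tau)=\tau^{-1}\sum_k|\Delta^2\Psi_k|\le C_\Lambda(1+V(\theta)).
\]
As $\tau\to0$ it converges uniformly to $\Psi$, and $V$ is lower semicontinuous under uniform convergence.
\end{proof}

\section{Proof of Proposition~\ref{prop:global}}\label{app:global}

\begin{proof}
By continuity, $|w_j^0|^2-|v_j^0|^2\ge2c_0$ for some $c_0>0$. Set
\[
R_2=\|\theta^0\|_{L^2}+\sqrt{S(\calE(\theta^0)+1)} .
\]
The block~\eqref{eq:shallow} satisfies $|f|\le|\theta|^2(1+|z|)$ and $|\partial_zf|\le|\theta|^2$. If $\|\theta\|_{L^2}\le R_2$, Gr\"onwall's inequality bounds $z$ and $p$ in terms of $R_2$. It follows that $|\E\gamma(t;\theta)|\le C_3|\theta(t)|$, where $C_3$ depends on $\theta$ only through $R_2$. Define
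\[
\calK=\big\{\theta:\ |\theta|\le e^{C_3S}\|\theta^0\|_\infty,\ \ |w_j|^2\ge c_0\text{ for all }j\big\}.
\]
Suppose that $\theta^0,\dots,\theta^k$ take values in $\calK$ and have $L^2$ norm at most $R_2$, and that $(k+1)\eta\le S$. We show the same for $\theta^{k+1}$ when $\eta$ is below a threshold independent of $k$.

First, $\|\theta^{k+1}\|_\infty\le(1+C_3\eta)^{k+1}\|\theta^0\|_\infty\le e^{C_3S}\|\theta^0\|_\infty$.

Second, homogeneity gives $(\partial_{w_j}f)w_j=(\partial_{v_j}f)v_j$. The terms linear in $\eta$ therefore cancel in the update of $|w_j|^2-|v_j|^2$. Each step changes this quantity by at most $C\eta^2$, so the total change is at most $CS\eta\le c_0$. Hence $\theta^{k+1}$ takes values in $\calK$.

Third, let $m\le k$ and let $\tilde\theta$ lie on the segment from $\theta^m$ to $\theta^{m+1}$. For small $\eta$ its values lie in a compact set of regular weights, so Proposition~\ref{prop:derivative} applies. Its trajectories differ from those of $\theta^m$ by $\calO(\eta)$. By Lemma~\ref{lem:apriori}a) and b), its matrices $A$ and $G$ differ by $\calO(\eta)$ in $L^1(\Omega)$, and by Gr\"onwall's inequality so does $U$. Thus $\E\gamma$ changes by $\calO(\eta)$ along the segment, and
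\[
\calE(\theta^{m+1})\le\calE(\theta^m)-\eta\,\|\E\gamma(\cdot;\theta^m)\|_{L^2}^2+C\eta^2 .
\]
Since $\calE\ge0$, summing gives $\sum_{m\le k}\eta\,\|\E\gamma(\cdot;\theta^m)\|_{L^2}^2\le\calE(\theta^0)+1$ once $CS\eta\le1$. The Cauchy--Schwarz inequality yields $\|\theta^{k+1}\|_{L^2}\le R_2$, which closes the induction.
\end{proof}

\end{document}
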